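# The Competitive Ratio of the Histogram Loss in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The histogram loss trains a regression model as a classifier over bins, yet the model is judged by the error of its predicted mean. This paper asks which predictors that mean is guaranteed to match, up to a constant factor, on every data set. For a softmax layer on fixed features and fine bins, we give a complete answer. The squared error is at most four times that of least squares on the same features. The factor four is sharp, and no such bound holds for any other power of the error. For an arbitrary competitor, we determine the best factor up to an absolute constant. It is finite exactly when the competitor is a monotone single-index model whose link has a derivative satisfying a reverse Hölder inequality. As a consequence, stochastic gradient descent on the histogram loss is a distribution-free, constant-factor agnostic learner for a class of unknown links much larger than the bi-Lipschitz links covered by earlier work.

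## 1. Introduction

Training with the squared error comes with a simple guarantee. Whatever the data, a converged last layer is the best linear predictor on its features. A practitioner who changes the loss gives up this guarantee, and it is natural to ask what replaces it.

A popular alternative is the *histogram loss* (HL) of Imani and White (2018), which is now also used for value functions in reinforcement learning (Farebrother et al., 2024). Each target is converted to a probability vector over bins, a softmax layer is trained by cross-entropy, and the prediction is the mean of the resulting histogram. When the bins and the smoothing are fine, this loss charges the same for a near miss as for a distant one. There is no evident reason for it to control the squared error of a model that cannot fit the data.

The existing theory does not cover that case. Imani et al. (2026) bound the bias of HL for an unrestricted model, and they bound the prediction error by the KL-divergence, which is informative only when the divergence is small. Stewart et al. (2023) study the features that a classification loss induces. In a different setting, Li et al. (2026) show that minimizing a misspecified log loss need not give any constant approximation factor. The experiments of Imani et al. (2026) point in both directions. On a fixed random representation, HL has less than a third of the absolute error of least squares on one data set. With a linear time-series model, it has up to 9.5 times the squared error. This suggests our question: *on a fixed representation, which predictors can HL compete with, and within what factor?*

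The answer involves single-index models $g(\theta^\top x)$ with an unknown monotone link $g$. Without assumptions on the shape of the input distribution, the best efficient guarantee we know is due to Gollakota et al. (2023). Using the omnipredictors of Gopalan et al. (2023), they obtain error $\kappa\cdot\mathrm{opt}+\varepsilon$, where $\kappa$ is the ratio of the largest to the smallest slope of $g$. For general Lipschitz links they obtain order $\sqrt{\mathrm{opt}}$. Hu et al. (2025) and Bateni et al. (2026) give simpler omnipredictors, with guarantees stated for matching losses. Constant factors for wider classes of links are known for Gaussian or similarly structured inputs (Zarifis et al., 2024; Wang et al., 2025). For arbitrary inputs the link must be restricted, since even the ReLU is hard under cryptographic assumptions (Diakonikolas et al., 2022).

We first compare HL with linear regression. Up to a smoothing term, HL loses at most a factor of four in squared error, and this cannot be improved. For absolute error, or any other power, the factor is unbounded.

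We then compare HL with an arbitrary function $f$, with no regularity assumed. The best possible factor is within an absolute constant of an explicit quantity $A(f)$. This quantity is finite only for monotone single-index models, and there it equals the reverse Hölder constant of $g'$.

Finally, we show that one pass of stochastic gradient descent on HL attains error $O(A)\cdot\mathrm{opt}+\varepsilon$ on new data. We always have $A\le\kappa$, and $A$ can be far smaller. For monotone polynomials of degree $r$ it is at most $r^2$ even though $\kappa$ can be infinite. For sigmoids on a bounded range it is logarithmic in $\kappa$.

## 2. The Histogram Loss on a Fixed Representation

This section defines the fitted histogram and the quantity we study. We write $\|U\|=(\mathbb EU^2)^{1/2}$ for a random variable $U$. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm, or the length of an interval.

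### 2.1 Defining the Fitted Histogram

Let $\phi$ be a feature vector with $\mathbb E|\phi|<\infty$, let $\bar\phi=(1,\phi)$, and let $Y$ be a square-integrable target. For example, $\phi$ may be the last hidden layer of a network. There are $k\ge2$ bins with centers $c_1,\dots,c_k$, and each target $y$ is converted to a probability vector $q(y)$. A histogram predictor $h$ maps features to probability vectors. Its loss and its prediction are
$$L(h)=-\mathbb E\sum_i q_i(Y)\log h_i(\phi),\qquad \hat y_h=\sum_i c_ih_i(\phi).$$

The softmax layer is $h_W(\phi)=\mathrm{softmax}(W\bar\phi)$. The gradient of its loss in $W$ is $\Gamma(h_W)$, where
$$\Gamma(h)=\mathbb E\big[(h(\phi)-q(Y))\,\bar\phi^\top\big].$$
We call $h$ *balanced* if $\Gamma(h)=0$. Any network that is stationary in its last layer is balanced.

A *data set* is a finitely supported distribution of $(\phi,Y)$. On a data set, $L$ has a unique minimizer among softmax layers and their pointwise limits, and this minimizer is balanced (Lemma 5). We call it the *fitted histogram* and write $\hat y$ for its prediction.

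### 2.2 Target Distributions

The target distribution enters our bounds only through the *smoothing radius* $\tau$, defined by
$$\tau^2=\mathbb E\sum_iq_i(Y)(c_i-Y)^2.$$
Suppose the bins have width $w$ and cover the targets. HL-OneBin puts all its mass on the bin containing $y$, so $\tau\le w/2$. HL-Gauss uses a Gaussian with mean $y$ and variance $\sigma^2$, truncated to the support of the histogram. Truncation can only reduce the second moment about $y$, so $\tau\le\sigma+w/2$.

A *refinement* for a data set is a sequence of choices of bins and $q$ such that the centers stay bounded and $\tau\to0$. An example is HL-Gauss with $\sigma=2w$ and $w\to0$.

### 2.3 The Competitive Ratio

Let $f:\mathbb R^d\to\mathbb R$ be any function. We compare HL with $f$ on representations $\phi=(X,V)$ that contain the input $X$ of $f$ and possibly other features $V$. The *competitive ratio* is
$$C(f)=\sup\ \limsup_{\tau\to0}\ \frac{\|Y-\hat y\|^2}{\|Y-f(X)\|^2}.$$
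The supremum is over data sets with a positive denominator and over their refinements. Our lower bounds hold along every refinement, so the results apply separately to HL-Gauss and to HL-OneBin.

## 3. Theoretical Analysis

We begin with linear competitors, for which the ratio can be found exactly. We then estimate the ratio for every function and describe the functions for which it is finite. All proofs are in Appendix A.

### 3.1 Comparison with Linear Regression

**Proposition 1 (Factor Four).**

1. *For every balanced $h$ and every affine function $\ell$,*
$$\|Y-\hat y_h\|\le2\|Y-\ell(\phi)\|+\tau.$$
2. *For every $c<4$, there is a data set with three features on which $\lim\|Y-\hat y\|^2>c\operatorname{Var}(Y)>0$ along every refinement.*
3. *Let $p>0$ with $p\ne2$. For every $c>0$, there are a data set with four features and an affine function $\ell$ such that, along every refinement,*
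$$\lim\mathbb E|Y-\hat y|^p>c\,\mathbb E|Y-\ell(\phi)|^p>0.$$

In the limit of fine bins, the training $R^2$ of HL is therefore at least $-3$, and it can be arbitrarily close to $-3$ at the global minimum of the loss. Statement 3 shows that HL is tied to the squared error in particular, although no square appears in the definition of HL-OneBin.

Statement 1 has a short explanation. A balanced histogram reproduces the mass and the mean feature vector of every bin. Expanding $(z-\ell(\phi))^2$ shows that its expectation depends on the histogram only through these statistics. So a draw from the predicted histogram is exactly as far from $\ell(\phi)$, in mean square, as a smoothed target is.

### 3.2 Comparison with an Arbitrary Predictor

For $x,x'\in\mathbb R^d$, write $x_t=(1-t)x+tx'$. The *distortion* $A(f)$ is the least $A\ge1$ such that
$$\sum_{j=1}^n\frac{\big(f(x_{t_j})-f(x_{t_{j-1}})\big)^2}{t_j-t_{j-1}}\le A\,\big(f(x')-f(x)\big)^2\tag{1}$$
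for all $x,x'$ and all partitions $0=t_0<\dots<t_n=1$. We set $A(f)=\infty$ if there is no such number. Affine functions have distortion one.

**Proposition 2 (Competitive Ratio).** *Let $C_0=6\cdot10^4$. For every function $f:\mathbb R^d\to\mathbb R$,*
$$\max\{4,\ 1+A(f)\}\le C(f)\le C_0A(f),$$
*and $C(f)=4$ if $f$ is affine. The lower bound needs only three additional features. If $A(f)<\infty$, then for every distribution, every choice of bins and every balanced $h$,*
$$\|Y-\hat y_h\|\le\sqrt{C_0A(f)}\,\big(\|Y-f(X)\|+\tau\big).\tag{2}$$

A single trained layer satisfies (2) for all $f$ at once. The bound involves no norm of the weights or features, and the number of bins enters only through $\tau$.

The upper bound builds on two known ideas. Matching moments forces certain losses to have equal expectations (Gopalan et al., 2023), and such a loss can be compared pointwise with the squared error (Gollakota et al., 2023). Those works use the matching loss of the link (Auer et al., 1995), which leads to the factor $\kappa$. A histogram matches moments bin by bin, so the analysis can reweight the bins after training. We construct a weight that is optimal, up to an absolute constant, for every link.

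The lower bound shows that this argument loses only a constant. Any relabeling of the data that preserves the mass and the mean input of each label can be approximately realized by a fitted histogram, after adding three features and some points that cost the competitor almost nothing.

### 3.3 Predictors with a Finite Ratio

**Proposition 3 (Characterization).** *A nonconstant $f:\mathbb R^d\to\mathbb R$ has finite distortion if and only if $f(x)=g(\theta^\top x)$, where $g$ is an increasing, locally absolutely continuous bijection of $\mathbb R$ and*
$$\sup_J\frac{|J|\int_J(g')^2}{\big(\int_Jg'\big)^2}<\infty,\tag{3}$$
*the supremum being over bounded intervals. In that case, $A(f)$ and $A(g)$ both equal this supremum.*

Condition (3) is the reverse Hölder inequality of Gehring (1973) with exponent two. It corresponds to the $A_2$ condition of Muckenhoupt (1972) for $(g^{-1})'$.

The softmax layer has a separate weight vector for each bin, but it competes uniformly only with functions of one direction. For such functions in dimension $d\ge4$, the lower bound needs no additional features, because three directions orthogonal to $\theta$ can play their role.

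## 4. Applications

This section evaluates the distortion of common links, turns (2) into a guarantee on new data, and returns to the experiments that prompted the question.

### 4.1 Common Links

Table 1 compares the distortion with the slope ratio $\kappa$. The calculations are in Appendix B.

| Link | Slope ratio | Distortion |
|---|---|---|
| Increasing and bi-Lipschitz | $\kappa$ | at most $\kappa$ |
| Increasing polynomial of degree $r\ge3$ | $\infty$ | at most $r^2$ |
| Sigmoid, softplus or exponential, with index in $[-B,B]$ | at least $e^B/4$ | at most $9(1+2B)$ |
| ReLU, step, or any nonmonotone link | $\infty$ | $\infty$ |

*Table 1: The slope ratio is the approximation factor of Gollakota et al. (2023). The factor for HL is proportional to the distortion. In the third row, the link is extended outside $[-B,B]$ by reflection.*

### 4.2 Agnostic Learning with an Unknown Link

Run stochastic gradient descent on HL with $n$ independent samples, starting from $W_1=0$ with step size $\log k$. Let $\bar h=\frac1n\sum_{s=1}^nh_{W_s}$ be the average of the predicted histograms.

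**Proposition 4 (Bound on Test Error).** *Suppose the targets and bin centers lie in $[0,1]$, and let $\lambda=\mathbb E|\bar\phi|^2<\infty$. Let $f(\phi)=g(\theta^\top\bar\phi)$, where $A(g)<\infty$, $g(0)=0$ and $g(1)=1$. Then, in expectation over the sample,*
$$\mathbb E\|Y-\hat y_{\bar h}\|^2\le8C_0A(g)\Big(\|Y-f(\phi)\|^2+\tau^2+(1+|\theta|)\sqrt{k\lambda/n}\Big).$$

The conditions on $g(0)$ and $g(1)$ only fix the offset and scale of $\theta$. Let opt be the least error among such models with $A(g)\le A$ and $|\theta|\le R$. Use HL-Gauss with $\sigma=2w$ and $k$ of order $\sqrt{A/\varepsilon}$. The expected error is then $O(A)\cdot\mathrm{opt}+\varepsilon$ after
$$n=O\big((1+R)^2\lambda\,(A/\varepsilon)^{5/2}\big)$$
samples. Each training step takes time proportional to the size of $W$, and the algorithm never estimates the link.

### 4.3 Relation to Earlier Experiments

On a fixed representation both training problems are convex, and Proposition 2 gives an advantage for HL that remains when both are solved exactly. For example, let $X$ be uniform on $[-1,1]$ and $Y=X^3$. Least squares has error $4/175$, while any balanced histogram has error $O(\tau^2)$. If the targets are corrupted with mean square $\delta$, the error of a balanced histogram is still $O(\delta+\tau^2)$. We do not claim that this mechanism explains the particular data sets of Imani et al. (2026).

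In the other direction, Proposition 1 rules out a ratio of 9.5 between the training errors of converged layers with the same features and negligible smoothing. Part of the gap in their linear time-series experiment must therefore come from smoothing, incomplete optimization, different features, or the difference between training and test data. Statement 3 of that proposition is consistent with their finding that HL is less robust to corrupted targets than the absolute loss.

## 5. Conclusion and Future Work

We determined the competitive ratio of the histogram loss against every predictor, exactly for linear predictors and up to an absolute constant in general. Replacing least squares by HL can cost a factor of four. In exchange, HL competes with every monotone single-index model whose link satisfies (3), and with no other nonconstant function.

The results have limitations. The constant $C_0$ is large and we have not optimized it, although for bi-Lipschitz links Appendix B gives the explicit bound $(1+\sqrt\kappa)^2$. The lower bounds use fine bins and features with rare large values, so they describe the worst case. It would be useful to find the exact ratio for a fixed number of bins, and to treat competitors defined only on a convex subset of $\mathbb R^d$, where level sets need not be parallel.

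## Appendix A. Proofs

### A.1 The Fitted Histogram

The first lemma is standard maximum-entropy duality (Csiszár, 1975; Della Pietra et al., 1997). We include the short proof.

**Lemma 5.** *On a data set, $L$ has a unique minimizer $h$ in the closure of the set of softmax layers, and $h$ is balanced. For every balanced $h'$ and every $W$,*
$$\mathbb E\,\mathrm{KL}(h\,\|\,h_W)\le\mathbb E\,\mathrm{KL}(h'\,\|\,h_W).$$

**Proof.** Identify a predictor with its values on the finitely many feature vectors. The closure is compact and $L$ is lower semicontinuous, so there is a minimizer $h$, and its loss is finite. For every $W$ and $s$, the predictor proportional to $h_i\exp(s(W\bar\phi)_i)$ also lies in the closure. The derivative of its loss at $s=0$ is $\langle\Gamma(h),W\rangle$, so $\Gamma(h)=0$.

The vector $\log h_W$ differs from $W\bar\phi$ by a multiple of the all-ones vector. Hence every balanced $h'$ satisfies $-\mathbb E\langle h',\log h_W\rangle=L(h_W)$. Writing $H$ for the expected entropy, this says
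$$\mathbb E\,\mathrm{KL}(h'\,\|\,h_W)=L(h_W)-H(h').\tag{4}$$
Take $h'=h$ and let $h_W\to h$. This gives $L(h_W)\to H(h)$. Since the left side of (4) is nonnegative, $H(h')\le H(h)$ for every balanced $h'$. So $h$ maximizes the strictly concave function $H$ over the convex set of balanced predictors, and it is unique. The stated inequality follows from (4). ∎

### A.2 Certificates

A *$K$-certificate* for a link $g$ is a function $D(t,z)=F(t)+\alpha(z)-\beta(z)t$ such that
$$(z-g(t))^2\le D(t,z)\le K(z-g(t))^2\qquad\text{for all }t,z.$$

**Lemma 6.** *Let $D$ be a $K$-certificate for $g$, let $T=\theta^\top\bar\phi$, and let $e=(1,0,\dots,0)$. Every histogram predictor $h$ satisfies*
$$\|\hat y_h-g(T)\|^2\le K\big(\|Y-g(T)\|+\tau\big)^2+\sum_i\big\langle\Gamma_i(h),\,\alpha(c_i)e-\beta(c_i)\theta\big\rangle,$$
*where $\Gamma_i$ is row $i$ of $\Gamma$. In particular, if $h$ is balanced, then*
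$$\|Y-\hat y_h\|\le(1+\sqrt K)\|Y-g(T)\|+\sqrt K\,\tau.\tag{5}$$

**Proof.** We may assume $\|Y-g(T)\|<\infty$. Given $(\phi,Y)$, draw a bin center $Z$ from $h(\phi)$ and a bin center $\tilde Y$ from $q(Y)$. The term $F(T)$ cancels in $D(T,Z)-D(T,\tilde Y)$, and the expectation of this difference is the sum in the statement. By Jensen's inequality,
$$\|\hat y_h-g(T)\|^2\le\|Z-g(T)\|^2\le\mathbb ED(T,Z).$$
Since $\|\tilde Y-Y\|=\tau$, we also have $\mathbb ED(T,\tilde Y)\le K(\|Y-g(T)\|+\tau)^2$. This proves the first claim, and the triangle inequality gives (5). ∎

**Lemma 7.** *Let $g$ be an increasing, locally absolutely continuous bijection of $\mathbb R$ for which the supremum in (3) is $A<\infty$. Then $g$ has a $K$-certificate with $K=55808A$. If $g(0)=0$ and $g(1)=1$, it can be chosen with $0\le\alpha\le\beta\le K$ on $[0,1]$.*

The certificate will be a multiple of $\int_{g(t)}^z(g^{-1}(s)-t)\mu(s)\,ds$ for a weight $\mu$. The obvious choice $\mu=g'\circ g^{-1}$ is too small: for $g=\log$, $t=1$ and $z>0$, the integral is less than $z$, whereas we need order $z^2$. We enlarge this weight with a maximal function, a familiar device in the theory of weights (Coifman and Rochberg, 1980), but only where the upper bound leaves room.

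**Proof.** Let $\nu$ be the atomless measure with $\nu(I)=|g^{-1}(I)|$ for intervals $I$, and let $\rho=g'\circ g^{-1}$. The change of variables $s=g(t)$ shows that $\rho>0$ almost everywhere and that
$$\int_I\rho=\int_{g^{-1}(I)}(g')^2,\qquad\int_I\frac1\rho\le\nu(I).$$
Condition (3) and the inequality between power means now give
$$\nu(I)\int_I\rho\le A|I|^2,\qquad\frac{|I|}{\nu(I)}\le\Big(\frac1{|I|}\int_I\sqrt\rho\Big)^2\le\frac1{|I|}\int_I\rho.\tag{6}$$

We use two standard facts. For a finite measure on the line, the set where the uncentered maximal function exceeds $u$ has length at most $2/u$ times the total mass. The dyadic maximal operator $M$ satisfies $\int(M\psi)^2\le4\int\psi^2$.

*The weight.* Write $aI$ for the closed interval concentric with $I$ and $a$ times as long. For a dyadic interval $Q$, let $Q'$ be its sibling, so that $Q'\subset3Q$. Let $E_Q$ be the set of $s\in Q$ such that
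$$\frac{\nu(I)}{|I|}\le\frac{4\nu(3Q)}{|Q|}\quad\text{for every interval }I\text{ with }s\in I\subset3Q.$$
The first fact, applied to $\nu$ restricted to $3Q$, gives $|E_Q|\ge|Q|/2$. Define
$$\mu(s)=\sup_Q\frac{|Q|}{\nu(Q')}\mathbf 1_{E_Q}(s).$$
Then
$$\nu(Q')\int_Q\mu\ge|Q|^2/2\quad\text{for every dyadic }Q.\tag{7}$$

*An upper bound on the weight.* Fix an interval $I$, and suppose $s\in I\cap E_Q$. If $|Q|\ge|I|$, then $I\subset3Q$. By (6) and the definition of $E_Q$,
$$\frac{|Q|}{\nu(Q')}\le\frac1{|Q|}\int_{3Q}\rho\le\frac{9A|Q|}{\nu(3Q)}\le\frac{36A|I|}{\nu(I)}.$$
If $|Q|<|I|$, then the parent $Q\cup Q'$ contains $s$ and lies in $5I$. By (6),
$$\frac{|Q|}{\nu(Q')}\le\Big(\frac1{|Q'|}\int_{Q'}\sqrt\rho\Big)^2\le4\,\big(M(\sqrt\rho\,\mathbf 1_{5I})(s)\big)^2.$$
The integral of the last expression is at most $16\int_{5I}\rho\le400A|I|^2/\nu(I)$. Adding the two cases gives
$$\nu(I)\int_I\mu\le436A|I|^2.\tag{8}$$

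*The certificate.* Put
$$D(t,z)=128\int_{g(t)}^z\big(g^{-1}(s)-t\big)\mu(s)\,ds.$$
This has the required form, with $\beta(z)=128\int_0^z\mu$ and $\alpha(z)=128\int_0^zg^{-1}\mu$. If $I$ is the interval between $g(t)$ and $z$, then $D(t,z)=128\int_I|g^{-1}(s)-t|\,\mu(s)\,ds$.

On $I$ we have $|g^{-1}(s)-t|\le\nu(I)$, so (8) gives $D\le55808A|I|^2$. For the lower bound, note that $I$ contains a dyadic interval of length greater than $|I|/4$. Let $Q$ be the half of that interval farther from $g(t)$. On $Q$ we have $|g^{-1}(s)-t|\ge\nu(Q')$, so (7) gives $D\ge64|Q|^2\ge|I|^2$.

Finally, if $g$ fixes $0$ and $1$, then $\nu([0,1])=1$, and the bounds on $\alpha$ and $\beta$ follow from (8). ∎

### A.3 Realizing a Relabeling

A *relabeling* is a finitely supported random triple $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times\mathbb R$ such that
$$\mathbb E\big[(1,X)\mathbf 1\{Y=y\}\big]=\mathbb E\big[(1,X)\mathbf 1\{Z=y\}\big]\quad\text{for every }y.\tag{9}$$
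We allow $d=0$.

**Lemma 8.** *Let $p,c>0$ and $f:\mathbb R^d\to\mathbb R$. Suppose some relabeling satisfies $\mathbb E|Y-Z|^p>c\,\mathbb E|Y-f(X)|^p$. Then there is a data set with features $(X,V)\in\mathbb R^d\times\mathbb R^3$ on which, along every refinement,*
$$\lim\mathbb E|Y-\hat y|^p>c\,\mathbb E|Y-f(X)|^p>0.$$

**Proof.** We first build a classification problem with a prescribed solution, and then pass to fine bins.

*Step 1: the classification problem.* Let $z_2,\dots,z_m$ be the distinct values taken by $Y$ or $Z$. Add two classes with provisional values $z_0=z_1=f(0)$. Put $a_0=0\in\mathbb R^3$ and $a_j=(1,j,j^2)$ for $1\le j\le m$, and let
$$\pi(v)=\mathrm{softmax}\big(\langle a_j,v\rangle\big)_{j=0}^m.$$
We identify $v\in\mathbb R^3$ with the polynomial $v_1+v_2s+v_3s^2$. Class $0$ has score zero, and the score of class $j\ge1$ is the value of this polynomial at $j$. Each class $j$ has the unique highest score at some vector $v^{(j)}$: take $v^{(0)}=-1$, and $v^{(j)}=\frac12-(s-j)^2$ for $j\ge1$.

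For a finitely supported nonnegative measure $P$ on triples $(x,v,j)$, define
$$G(P)=\int(e_j-\pi(v))(1,x,v)^\top dP,\qquad\mathrm{cost}(P)=\int|z_j-f(x)|^p\,dP.$$
The matrix $G(P)$ lies in the space $\mathcal M$ of $(m+1)\times(d+4)$ matrices in which each column sums to zero. Let $\mathcal M_v\subset\mathcal M$ consist of the matrices that vanish outside the last three columns. We identify such a matrix with those three columns.

*Step 2: there is a constant $b$ such that every $R\in\mathcal M$ equals $G(P)$ for some $P$ of cost at most $b|R|$.* Fix $d+4$ affinely independent points $(x,v)$, and pair each with every class. The resulting matrices $(e_j-\pi(v))(1,x,v)^\top$ span $\mathcal M$. They also have a linear dependence with all coefficients positive, because $\sum_j\pi_j(v)(e_j-\pi(v))=0$. So their nonnegative combinations fill $\mathcal M$. Representing each element of a basis and its negative gives the constant $b$.

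*Step 3: every matrix in $\mathcal M_v$ is a limit of matrices $G(P)$ with $\mathrm{cost}(P)\to0$.* The matrices in $\mathcal M_v$ with this property form a closed convex cone. If the cone is not all of $\mathcal M_v$, then some nonzero $U\in\mathcal M_v$ has a nonpositive inner product with all its elements. Let $u_0,\dots,u_m\in\mathbb R^3$ be the rows of $U$, which sum to zero.

Suppose class $j$ has the unique highest score at $v$. Place mass $1/N$ at $(0,Nv,i)$ and let $N\to\infty$. The cost tends to zero and $G$ tends to $(e_i-e_j)v^\top$. Hence
$$\langle u_i-u_j,v\rangle\le0\quad\text{for all }i,\text{ whenever }j\text{ has a highest score at }v.\tag{10}$$
The case of ties follows by applying the unique case to $v+\varepsilon v^{(j)}$ and letting $\varepsilon\to0$.

At $v=-(s-j)^2$ with $1\le j\le m$, exactly the classes $0$ and $j$ have the highest score. At $v=1-(s-j)(s-j-1)$ with $1\le j<m$, exactly the classes $j$ and $j+1$ do. For any of these pairs $\{i,j\}$, both classes keep the highest score under small perturbations of $v$ orthogonal to $a_i-a_j$. By (10), the vector $u_i-u_j$ is orthogonal to a nonempty open subset of the plane $(a_i-a_j)^\perp$. Thus $u_i-u_j=\lambda_{ij}(a_i-a_j)$ for a scalar $\lambda_{ij}=\lambda_{ji}$. The triangle $\{0,j,j+1\}$ gives
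$$\lambda_{0,j+1}a_{j+1}-\lambda_{0j}a_j=\lambda_{j,j+1}(a_{j+1}-a_j).$$
Since $a_j$ and $a_{j+1}$ are linearly independent, the three scalars are equal. (This is the triangle argument for indecomposable polytopes; see Shephard, 1963.) Therefore $u_j-u_0=\lambda a_j$ for a single scalar $\lambda$, and (10) forces $\lambda\ge0$.

For the opposite sign we use the two added classes. Let $v^\pm=-N(s-1)^2\pm1$, and place unit masses at $(0,v^+,1)$ and $(0,v^-,0)$. The cost is zero. With $\gamma=1/(1+\exp(1))$, we have
$$e_1-\pi(v^+)=\gamma(e_1-e_0)+O(e^{-N}),\qquad e_0-\pi(v^-)=-\gamma(e_1-e_0)+O(e^{-N}).$$
So $G$ tends to the matrix $2\gamma(e_1-e_0)(1,0,0)^\top$ in $\mathcal M_v$. Its inner product with $U$ is $2\gamma\lambda$, so $\lambda\le0$. Hence $\lambda=0$. The rows of $U$ are then equal and sum to zero, which contradicts $U\ne0$.

*Step 4: assembling the data.* Let $j(Y)$ and $j(Z)$ be the classes in $\{2,\dots,m\}$ with values $Y$ and $Z$. Let $P_N$ be the law of $(X,Nv^{(j(Z))},j(Y))$. Its cost is $\mathbb E|Y-f(X)|^p$. As $N\to\infty$, we have $\pi(Nv^{(j(Z))})\to e_{j(Z)}$. By (9), the first $d+1$ columns of $G(P_N)$ tend to zero. Also, the quantity
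$$\mathrm{err}(P)=\int\Big|z_j-\sum_l\pi_l(v)z_l\Big|^pdP$$
satisfies $\mathrm{err}(P_N)\to\mathbb E|Y-Z|^p$.

Fix a large $N$. By Step 3, we can add mass of arbitrarily small cost that nearly cancels the last three columns of $G(P_N)$. By Step 2, we can then cancel the small remainder exactly, at small cost. Adding mass cannot decrease err. This gives a measure $P$ with
$$G(P)=0,\qquad\mathrm{err}(P)>c\cdot\mathrm{cost}(P).$$
The first column of $G(P)=0$ shows that every class has positive mass.

Now perturb $z_0$ and $z_1$ so that all class values are distinct and the cost is positive. This does not change $G(P)$, and a small enough perturbation preserves the strict inequality. Normalize $P$ and give class $j$ the target $z_j$. This is the data set.

*Step 5: fine bins.* Fix a refinement and let $h$ be the fitted histogram. Define
$$h'_i=\sum_j\pi_j(v)q_i(z_j),\qquad r_i=\sum_jq_i(z_j).$$
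Since $G(P)=0$, the predictor $h'$ is balanced. Every balanced predictor vanishes on bins with $r_i=0$. As $h$ is the balanced predictor of maximum entropy, we may delete these bins.

Let $j(i)$ be a class whose value is nearest to $c_i$. Put $\tilde h_i=r_i\pi_{j(i)}(v)/S$, where $S=S(v)$ normalizes the vector. This is a softmax layer, with scores $\log r_i+\langle a_{j(i)},v\rangle$. Every class has positive mass and $\tau\to0$, so Chebyshev's inequality gives
$$\sum_i|h'_i-S\tilde h_i|\le\sum_j\ \sum_{i:\,j(i)\ne j}q_i(z_j)\to0.$$
It follows that $S\to1$ and $\sum_i|h'_i-\tilde h_i|\to0$ at every data point.

Let $\pi_{\min}>0$ be the least value of $\pi_j(v)$ on the data. Then $h'_i\le r_i\le S\tilde h_i/\pi_{\min}$, so
$$\mathrm{KL}(h'\,\|\,\tilde h)\le\sum_i\frac{(h'_i-\tilde h_i)^2}{\tilde h_i}\le\max\{1,S/\pi_{\min}\}\sum_i|h'_i-\tilde h_i|\to0.$$
By Lemma 5, $\mathbb E\,\mathrm{KL}(h\,\|\,\tilde h)\to0$ as well. Pinsker's inequality now gives $\sum_i|h_i-h'_i|\to0$ at every data point. The centers are bounded and the mean of $q(z_j)$ tends to $z_j$, so $\hat y\to\sum_j\pi_j(v)z_j$. Hence $\mathbb E|Y-\hat y|^p\to\mathrm{err}(P)$. ∎

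We apply Lemma 8 to two relabelings.

**Reflection.** Let $X=0$, let $Y=f(0)\pm1$ with equal probability, and let $Z=2f(0)-Y$. Then (9) holds, $\mathbb E(Y-Z)^2=4$, and $\mathbb E(Y-f(X))^2=1$.

**Chain.** Take a segment and a partition as in (1). Put $\xi_j=x_{t_j}$, $y_j=f(\xi_j)$ and $\Delta_j=t_j-t_{j-1}$. Give mass one to each of the triples
$$(\xi_0,y_n,y_0)\quad\text{and}\quad(\xi_n,y_0,y_n).$$
For each $j=1,\dots,n$, give mass $1/\Delta_j$ to each of
$$(\xi_{j-1},y_{j-1},y_j)\quad\text{and}\quad(\xi_j,y_j,y_{j-1}).$$
To check (9), let $\delta_y$ be the indicator vector of the value $y$, and sum $(\delta_Y-\delta_Z)(1,X)^\top$ over these masses. The first pair contributes $-(\delta_{y_n}-\delta_{y_0})(0,x'-x)^\top$. Pair $j$ contributes $(\delta_{y_j}-\delta_{y_{j-1}})(0,x'-x)^\top$. The total is zero. Up to a common normalizing constant,
$$\mathbb E|Y-f(X)|^p=|y_n-y_0|^p,\qquad\mathbb E|Z-f(X)|^p=\sum_j\frac{|y_j-y_{j-1}|^p}{\Delta_j},\tag{11}$$
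and $\mathbb E|Y-Z|^p$ is the sum of these two quantities.

### A.4 Proof of Proposition 1

The function $(z-t)^2=t^2+z^2-2zt$ is a $1$-certificate for the identity link. Inequality (5) gives **Statement 1**.

Apply Lemma 8 to the reflection, with $d=0$, $f=0$ and $p=2$. The resulting data set has more than one target value, so $\mathbb EY^2\ge\operatorname{Var}(Y)>0$. This gives **Statement 2**.

Now take the chain for $f(x)=x$ on $[0,1]$ with $n$ equal steps. The two quantities in (11) are $1$ and $n^{2-p}$, so
$$\frac{\mathbb E|Y-Z|^p}{\mathbb E|Y-X|^p}=1+n^{2-p}.$$
Exchanging $Y$ and $Z$ gives another relabeling, with ratio $1+n^{p-2}$. For $p\ne2$ one of the two ratios is unbounded in $n$, and Lemma 8 gives **Statement 3**. ∎

### A.5 Proof of Proposition 2

Lemma 8 applied to the reflection gives $C(f)\ge4$. If $0<a<A(f)$ and $f$ is nonconstant, then (1) fails with $a$ in place of $A$ for some segment and partition. By (11), the corresponding chain satisfies $\mathbb E(Y-Z)^2>(1+a)\,\mathbb E(Y-f(X))^2$. Lemma 8 gives $C(f)\ge1+a$, and so $C(f)\ge1+A(f)$. For constant $f$ this already follows from $C(f)\ge4$.

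If $f$ is affine, Proposition 1 gives (2) and $C(f)\le4$. For any other $f$ of finite distortion, we use Proposition 3, whose proof below is independent of this one. Together with Lemma 7, it provides a certificate with $K=55808A(f)$. Since $1+\sqrt K\le\sqrt{C_0A(f)}$, inequality (5) implies (2). The fitted histogram is balanced, so letting $\tau\to0$ gives $C(f)\le C_0A(f)$. ∎

### A.6 Proof of Proposition 3

We use a theorem of Riesz (1910). For a function $g$ on a compact interval $J$, consider the supremum over partitions of $\sum_j(g(t_j)-g(t_{j-1}))^2/(t_j-t_{j-1})$. It is finite if and only if $g$ is absolutely continuous with $g'\in L^2(J)$, and it then equals $\int_J(g')^2$.

For $f(x)=g(\theta^\top x)$, this theorem identifies (1) with (3). It remains to show that a nonconstant $f$ with $A=A(f)<\infty$ has this form, with $g$ an increasing bijection.

Let $\psi$ be the restriction of $f$ to a line. For nested intervals $[s,t]\subset[S,T]$, inequality (1) gives
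$$\frac{(\psi(t)-\psi(s))^2}{t-s}\le A\,\frac{(\psi(T)-\psi(S))^2}{T-S}.\tag{12}$$
So $\psi$ is continuous, and if $\psi(S)=\psi(T)$ then $\psi$ is constant on $[S,T]$.

In that case, suppose $t>T$ and $\psi(t)\ne\psi(T)$. Applying (12) to $[T,t]\subset[S,t]$ gives $t-S\le A(t-T)$. Hence $\psi$ stays constant for a further distance $(T-S)/A$ to the right of $T$. The same holds on the left, and iterating shows that $\psi$ is constant everywhere.

Thus $f$ is either constant or strictly monotone on each line. In the second case, (12) gives $(\psi(T)-\psi(0))^2\ge T(\psi(1)-\psi(0))^2/A$ for $T\ge1$, and similarly on the left. So $\psi$ maps onto $\mathbb R$.

Each level set of $f$ is therefore nonempty and contains the line through any two of its points. It is a proper affine subspace. Suppose the level set at height $y$ had codimension at least two. Then a polygonal path avoiding it would join a point where $f<y$ to a point where $f>y$. This contradicts continuity on lines.

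All level sets are thus hyperplanes, and they are parallel because they are disjoint. Hence $f(x)=g(\theta^\top x)$ for a monotone bijection $g$, which is increasing for one choice of the sign of $\theta$. ∎

### A.7 Proof of Proposition 4

Let $\eta=\log k$, and let $\zeta_s=(h_{W_s}(\phi_s)-q(Y_s))\bar\phi_s^\top$ be the stochastic gradient at step $s$. Then $W_{s+1}=W_s-\eta\zeta_s$ and $\mathbb E|\zeta_s|^2\le2\lambda$.

The loss on one sample is convex in $W$, is nonnegative, and equals $\log k$ at $W=0$. Hence $-\langle\zeta_s,W_s\rangle\le\log k$. Expanding $|W_{s+1}|^2$, summing over $s$ and using $\lambda\ge1$ gives
$$\mathbb E|W_{n+1}|^2\le2n\eta\log k+2n\eta^2\lambda\le4n\eta^2\lambda.$$
Therefore $\mathbb E|\frac1n\sum_s\zeta_s|\le2\sqrt{\lambda/n}$. The differences $\zeta_s-\Gamma(h_{W_s})$ are martingale differences with second moment at most $2\lambda$. Since $\Gamma$ is affine in $h$,
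$$\mathbb E|\Gamma(\bar h)|\le(2+\sqrt2)\sqrt{\lambda/n}\le4\sqrt{\lambda/n}.$$

By Proposition 3, Lemma 7 applies to $g$. With its certificate, the sum in Lemma 6 is at most $K(1+|\theta|)\sqrt k\,|\Gamma(\bar h)|$. Writing $E=\|Y-f(\phi)\|^2$, we obtain
$$\|Y-\hat y_{\bar h}\|^2\le2E+4K(E+\tau^2)+2K(1+|\theta|)\sqrt k\,|\Gamma(\bar h)|.$$
Take expectations and use $1\le K\le C_0A(g)$. ∎

## Appendix B. Distortion of Common Links

**Bi-Lipschitz links.** Suppose $a\le g'\le\kappa a$. Then $\int_J(g')^2\le\kappa a\int_Jg'$ and $a|J|\le\int_Jg'$, so $A\le\kappa$. Here the matching loss $2\kappa a\int_{g(t)}^z(g^{-1}(s)-t)\,ds$ is already a $\kappa$-certificate, as in Gollakota et al. (2023). So (5) gives $C(f)\le(1+\sqrt\kappa)^2$.

**Polynomials.** Use norms with respect to the uniform distribution on $J$. Expanding $g'$ in the first $r$ Legendre polynomials gives $\|g'\|_\infty\le r\|g'\|_2$. Thus $\|g'\|_2^2\le r\|g'\|_2\|g'\|_1$. Since $g'\ge0$, this gives $A\le r^2$.

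**Sigmoid, softplus and exponential.** These links satisfy $|g''|\le g'$. On an interval $J$ this implies $\max_Jg'\le(1/|J|+1)\int_Jg'$. So the ratio in (3) is at most $1+2B$ for $J\subset[-B,B]$.

Extend $g'$ to the line by repeated reflection, which does not change predictions whose index lies in $[-B,B]$. An interval that contains no full copy of $[-B,B]$ crosses at most one reflection point. Its shorter part reflects into its longer part, so the ratio grows by a factor of at most $4$. An interval containing exactly $n\ge1$ full copies lies within $n+2$ copies, so the factor is at most $(n+2)^2/n^2\le9$.

The last row of Table 1 follows from Proposition 3.
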